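# A Filter-based Proof of Model Shaping and Performance Limit for Passivity-based Admittance Control under Bounded Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main results of Kim et al. on passivity-based nonlinear admittance control. With the gain $K=I/\epsilon$, the control input obeys a first-order filter equation, to which one elementary estimate applies. For bounded model matrices and interactions and a matched initial state, the estimate shows that the error between the real and nominal robots is $O(\epsilon)$ for all time. After subtracting a constant, the same estimate gives model shaping at every positive time, provided that the interactions are continuous. No Riccati equation or singular perturbation theory is used, and boundedness of the velocity is derived. $\mathcal L_2$ stability in a passive environment follows from one energy balance when the gain commutes with the nominal model, as every scalar gain does. A counterexample shows that it can fail for other diagonal gains.

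**Index Terms.** Admittance control, passivity, high-gain feedback, model shaping.

## I. Introduction

A powered exoskeleton should respond to its operator like a light mass, whatever payload it carries. For this purpose, Kim et al. [1] coupled the robot to a simulated nominal robot through a virtual spring and damper. They stated three theorems: $\mathcal L_2$ stability, model shaping (MS) in the high-gain limit, and a performance limit proportional to the inverse gain.

Two difficulties arise in the high-gain theorems. First, the control input is a large gain times a small error, so its size is not known in advance. Second, the disturbance to be canceled depends on the velocity, which must therefore be bounded independently of the gain.

This paper resolves both by taking the control input itself as the state variable. Its equation is a low-pass filter with time constant of order $\epsilon$. The output of such a filter is bounded, which gives the performance limit. The output also follows the input, which gives the MS property.

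Both theorems are proved under the boundedness and frozen-input hypotheses that the arguments of [1] use. The stability theorem needs a correction, because it is false for general diagonal gains. It is proved here for gains that commute with the nominal model. These include all gains in the other two theorems and in the experiments of [1].

Section II fixes the setting and credits earlier work, and Section III recalls the existing analysis. The results are stated in Section IV and proved in Section V. Section VI shows that the hypotheses cannot simply be dropped, and Section VII concludes.

## II. Problem Statement and Related Work

### A. Problem Statement

The closed loop of [1] is

$$M(q)\ddot q+C(q,\dot q)\dot q=\tau_a+\tau_h+\tau_d,\tag{1}$$

$$M_n(q)\ddot q_n+\big(C_n(q,\dot q)+D_n\big)\dot q_n=\tau_h-s,\tag{2}$$

$$\tau_a=Ks,\qquad s=\dot e+K_Pe,\qquad e=q_n-q.\tag{3}$$

Here $\tau_h$ is the human torque, and $\tau_d=\tau_f+\tau_e-g(q)$ collects friction, environment and gravity. The model matrices are smooth, $M$ and $M_n$ are symmetric positive definite, and $\dot M-2C$ and $\dot M_n-2C_n$ are skew-symmetric. The constant matrices $D_n,K,K_P$ are positive definite, and $K,K_P$ are diagonal.

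Write $x=(e,\dot e)$, which is $x_{nr}$ in [1], and $v=(\dot q,\dot q_n)$. The initial state does not depend on the gain, and the nominal robot starts at the real state, so $x(0)=0$. Solutions have locally absolutely continuous velocities on an interval $[0,T)$ with $T\le\infty$. The Euclidean norm is $|\cdot|$, and its supremum over time is $\|\cdot\|_\infty$.

Let $a$ be the acceleration that the user-defined model prescribes, and let $\tau_{ed}$ be the control input that would produce it:

$$a=M_n^{-1}\big(\tau_h-(C_n+D_n)\dot q\big),\qquad \tau_{ed}=Ma+C\dot q-\tau_h-\tau_d.\tag{4}$$

Then (1) reads

$$\ddot q-a=M^{-1}(\tau_a-\tau_{ed}).\tag{5}$$

Multiplied by $M_n$, this is [1, Eq. (14)], so $\tau_{ed}$ is exactly the effective disturbance of [1]. The goals are:

- a finite $\mathcal L_2$ gain from $\tau_h$ to $v$;
- the MS property, $\tau_a-\tau_{ed}\to0$ for $K=I/\epsilon$ and $\epsilon\to0$;
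- the performance limit, $\|x\|_\infty=O(\epsilon)$.

### B. Related Work

The controller and the theorems are due to [1], which extends [2], [3] and adapts the $\mathcal H_\infty$ analysis of [4]. We know of no later proof of these theorems, so [1] is the baseline for comparison.

The tools used below are classical. The variable $s$, and the bound on $e$ in terms of $s$, are found in Slotine and Li [5]. Comparison estimates, first-exit arguments and sums of storage functions are textbook material [6]. Closely related estimates for robots appear in [7], where the bound contains the velocity, and in [8, Prop. G.1], where a bound on the driving torque is assumed.

Viewing a compensation torque as a filtered disturbance is the basic idea of disturbance observers. In particular, [9] does this for linear motor dynamics, although its stability analysis still uses a Riccati equation. General two-time-scale systems have been treated by direct contraction estimates in [10], [11]. The argument below is in the same spirit but invokes none of those results.

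The contribution of this paper is to reduce both high-gain theorems of [1], together with the velocity bound they need, to one such estimate.

## III. Existing Analysis

In [1], the MS property is argued by rescaling time and freezing $q$ and $\dot q$. The performance limit has a separate proof. It uses a state-space form of the error dynamics, a polynomial bound on a second disturbance, a gain-dependent block Lyapunov matrix, a differential Riccati equation, and a completion of squares.

Each argument leaves a step open. Freezing $\dot q$ requires $\epsilon\tau_a\to0$, which is not established at that point. Also, the Lyapunov matrix has condition number of order $1/\epsilon$. Its decrease outside a ball of radius $O(\epsilon)$ therefore gives only $\dot e=O(\sqrt\epsilon)$ by the usual level-set argument.

*Motivating example:* Consider a single mass with a pure damper, $\tau_a=-\dot q/\epsilon$. Substituting $\ddot q=-\epsilon\dot\tau_a$ in (1) gives

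$$\epsilon M\dot\tau_a+\tau_a=-(\tau_h+\tau_d).$$

The gain changes the speed of this filter, but not its amplification. The next section finds the same structure in the full system. ∎

## IV. Filter-based Analysis

### A. Preliminaries

**Lemma 1.** *Let $H\dot y+(S+D)y=f$ on $[t_0,t]$, where $y$ and the symmetric matrix $H$ are absolutely continuous and $\dot H-2S$ is skew-symmetric. Suppose that $h_1I\le H\le h_2I$, $y^TDy\ge d|y|^2$ and $|f|\le F$, with constants $h_1,d>0$. Then*

$$|y(t)|\le\sqrt{\frac{h_2}{h_1}}\left(|y(t_0)|\exp\Big(-\frac{d(t-t_0)}{2h_2}\Big)+\frac Fd\right).\tag{6}$$

*Proof.* The function $V=y^THy$ satisfies

$$\dot V=2y^T(f-Dy)\le F^2/d-d|y|^2\le F^2/d-(d/h_2)V.$$

Hence $V(t)\le V(t_0)\exp(-d(t-t_0)/h_2)+h_2F^2/d^2$. Taking square roots gives (6). ∎

### B. Filter Equation for the Control Input

Let $K=I/\epsilon$, so that $s=\epsilon\tau_a$. By (2) and (4),

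$$\ddot q_n-a=-M_n^{-1}\big((C_n+D_n)\dot e+s\big).$$

Substituting this and (5) in $\epsilon\dot\tau_a=\ddot q_n-\ddot q+K_P\dot e$ gives the exact equation

$$\boxed{\;\epsilon\dot\tau_a+M^{-1}\tau_a=M^{-1}\tau_{ed}+r\;}\tag{7}$$

where $r=K_P\dot e-M_n^{-1}\big((C_n+D_n)\dot e+s\big)$.

Lemma 1 applies to (7) with $H=\epsilon I$, $S=0$ and $D=M^{-1}$. Here $h_2/h_1=1$, so no power of $\epsilon$ is lost.

### C. Main Results

The theorems are numbered as in [1]. In the first, *no initial energy* means that $v(0)=0$, that nothing is stored in the friction or the environment, and that the gravitational potential starts at its minimum. For passive friction and environment, this implies $\int_0^t\dot q^T\tau_d\le0$ for all $t$.

**Theorem 1 ($\mathcal L_2$ stability).** *Let $K$ commute with $M_n$, $C_n$ and $D_n$. If friction and environment are passive and there is no initial energy, then for all $t$,*

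$$\int_0^t|v|^2\le\gamma\int_0^t|\tau_h|^2,\tag{8}$$

*where $\gamma$ depends only on $K$ and $D_n$.*

*Proof.* Given in Section V-A. ∎

The derivation in [1, Sec. V-C] treats $q$, $\dot q$, $\tau_h$ and $\tau_d$ as bounded independently of the gain. Less is needed here, since nothing is assumed about $\dot q$.

**Assumption 1.** *$K=I/\epsilon$, and the following hold independently of $\epsilon$.*

1. *$q$ stays in a compact set. Coordinates in which the model matrices are periodic, such as revolute joint angles, are counted modulo their period.*
2. *$|\tau_h|\le\bar\tau$ and $|\tau_d|\le\rho(|\dot q|)$, for a constant $\bar\tau$ and a nondecreasing function $\rho$.*

In particular, $M\le\bar mI$ for some $\bar m$. Below, $c$ denotes constants that may change from line to line but do not depend on $\epsilon$, $t$, $T$ or $\sigma$.

The derivation in [1, Sec. V-B] also treats the external torques as constant on the fast time scale. The next definition makes this precise.

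**Definition 1 (Frozen inputs).** *Let*

$$\omega(t,h)=\sup_{t-h\le u\le t}\big(|\tau_h(u)-\tau_h(t)|+|\tau_d(u)-\tau_d(t)|\big).$$

*The inputs are frozen at $t>0$ if $\omega(t,\epsilon\sigma)\to0$ as $\epsilon\to0$, for each fixed $\sigma>0$.*

**Theorem 2 (MS property).** *Under Assumption 1, for all sufficiently small $\epsilon$ and all $0<\sigma\le t/\epsilon$,*

$$|\tau_a(t)-\tau_{ed}(t)|\le c\Big(\exp\big(-\tfrac{\sigma}{2\bar m}\big)+\epsilon(1+\sigma)+\omega(t,\epsilon\sigma)\Big).\tag{9}$$

*Hence $\tau_a(t)-\tau_{ed}(t)\to0$ as $\epsilon\to0$ at every $t>0$ where the inputs are frozen. If $\tau_h$ and $\tau_d$ are fixed continuous functions of $(t,q,\dot q)$, the convergence is uniform on compact subsets of $(0,T)$.*

*Proof.* Given in Section V-C. ∎

**Theorem 3 (Performance limit).** *Under Assumption 1, for all sufficiently small $\epsilon$ and every component $i$,*

$$\|e[i]\|_\infty\le\|x\|_\infty\le c\,\epsilon,\qquad \|\tau_a\|_\infty+\|\dot q\|_\infty\le c.\tag{10}$$

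*Proof.* Given in Section V-B. ∎

**Remark 1.** The relation $\|x\|_\infty\propto\epsilon$ in [1] is derived there as the upper bound in (10). A lower bound also follows, because $\epsilon|\tau_a|=|s|\le c|x|$. By Theorem 2, the order $\epsilon$ is exact whenever $\tau_{ed}(t)$ stays away from zero, as $\epsilon\to0$, at some time with frozen inputs.

## V. Theoretical Derivation

Theorem 3 is proved before Theorem 2, because it supplies the bounds that the latter needs.

### A. $\mathcal L_2$ Stability (Proof of Theorem 1)

If $K$ commutes with a matrix $X$, then $KX=K^{1/2}XK^{1/2}$. Thus $KM_n$ is symmetric positive definite, $KD_n$ is positive definite, and $K(\dot M_n-2C_n)$ is skew-symmetric. Consider the energy

$$E=\tfrac12\big(\dot q^TM\dot q+\dot q_n^TKM_n\dot q_n+e^TKK_Pe\big)\ge0.$$

In its derivative along (1)–(3), the coupling terms add up to $(\dot q-\dot q_n+\dot e)^T\tau_a=0$. This leaves

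$$\dot E=(\dot q+K\dot q_n)^T\tau_h+\dot q^T\tau_d-\big(\dot q_n^TKD_n\dot q_n+\dot e^TK\dot e\big).$$

The last bracket is a positive definite quadratic form in $v$, so it is at least $\alpha|v|^2$ for some $\alpha>0$. Also $|\dot q+K\dot q_n|\le\beta|v|$ for some $\beta$. Since $E(0)=0$ and $\int_0^t\dot q^T\tau_d\le0$, integration gives

$$\alpha\int_0^t|v|^2\le\beta\int_0^t|v||\tau_h|.$$

The Cauchy–Schwarz inequality yields (8) with $\gamma=\beta^2/\alpha^2$. ∎

### B. Performance Limit (Proof of Theorem 3)

Apply Lemma 1 to $\dot e+K_Pe=s$, with $e(0)=0$. Since $\dot e=s-K_Pe$, we obtain

$$|x(t)|\le c\max_{[0,t]}|s|.\tag{11}$$

Now take any interval $[0,t]$ on which $|s|\le1$. The following bounds hold on it.

1. The right side of (2) is at most $\bar\tau+1$ in norm. Lemma 1 with $(H,S,D)=(M_n,C_n,D_n)$ gives $|\dot q_n|\le c$.
2. By (11), $|\dot e|\le c$, and so $|\dot q|=|\dot q_n-\dot e|\le c$. By Assumption 1, the right side of (7) is then at most $c$ in norm.
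3. Since $\tau_a(0)=0$, Lemma 1 applied to (7) gives $|\tau_a|\le R$, where $R>0$ depends on neither $\epsilon$ nor $t$.

Let $\epsilon<1/R$. If $|s|$ reached $1$ at a first time $t$, then

$$1=|s(t)|=\epsilon|\tau_a(t)|\le\epsilon R<1,$$

which is impossible. The three bounds therefore hold for all time. In particular $|s|\le R\epsilon$, and (11) gives (10). ∎

### C. MS Property (Proof of Theorem 2)

By (10), (1) and (4), the signals $\dot q,\ddot q,\tau_a,\tau_{ed}$ are bounded by $c$, and $|r|\le c\epsilon$.

Fix $t$, and put $y(u)=\tau_a(u)-\tau_{ed}(t)$ for $u\in[t-\epsilon\sigma,t]$. Only a constant has been subtracted, so (7) becomes

$$\epsilon\dot y+M^{-1}y=M^{-1}\big(\tau_{ed}(u)-\tau_{ed}(t)\big)+r.\tag{12}$$

By (4), $\tau_{ed}$ is a smooth function of $(q,\dot q,\tau_h,\tau_d)$, and these arguments stay in a compact set. Moreover, $q$ and $\dot q$ change by at most $c\epsilon\sigma$ on the interval. The right side of (12) is therefore at most $c\big(\epsilon\sigma+\omega(t,\epsilon\sigma)+\epsilon\big)$ in norm. Since $|y(t-\epsilon\sigma)|\le c$, Lemma 1 with $h_1=h_2=\epsilon$ and $d=1/\bar m$ gives (9).

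For frozen inputs, let $\epsilon\to0$ and then $\sigma\to\infty$ in (9).

Finally, on a compact time interval the curves $(t,q,\dot q)$ are bounded and Lipschitz, uniformly in $\epsilon$. If the inputs are continuous functions of these variables, uniform continuity gives $\omega(t,\epsilon\sigma)\to0$ uniformly in $t$. This proves the last claim. ∎

**Remark 2 (Extensions).** The same proof covers three further situations.

- *Discontinuous friction.* By (5) and (7), $\ddot q-a=r-\epsilon\dot\tau_a$. Assumption 1 alone therefore gives model shaping on average: $\big|\int_{t_1}^{t_2}(\ddot q-a)\big|\le c\epsilon(1+t_2-t_1)$.
- *Finite horizon.* The bound on $\dot q$ in Section V-B uses only $\bar\tau$ and positive upper and lower bounds on $M_n$. If these hold globally and $T<\infty$, then $q$ is bounded automatically. In that case $\tau_d$ may be any locally bounded function of $(t,q,\dot q)$, such as the force of an elastic wall. The constants then depend on $T$.
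- *Unmatched initial velocity.* If $e(0)=0$ but $\dot e(0)\ne0$, use the threshold $1+|s(0)|$ in Section V-B. Step 3 gives $|s(t)|\le|s(0)|\exp(-t/(2\bar m\epsilon))+R\epsilon$, which is below the threshold. Hence $e(t)=\int_0^t\exp(-K_P(t-u))s(u)\,du=O(\epsilon)$. The bounds (10) thus hold after any fixed positive time, and the convergence in Theorem 2 persists.

## VI. Validation of the Hypotheses

### A. General Diagonal Gains

Theorem 1 is stated in [1] without the commutation hypothesis. To see that it then fails, take two degrees of freedom with $C=C_n=0$, $g=\tau_e=0$, $K_P=I$, and

$$K=\begin{bmatrix}6&0\\0&1\end{bmatrix},\qquad M=\begin{bmatrix}26&5\\5&1\end{bmatrix},\qquad M_n=D_n=\begin{bmatrix}10&7\\7&5\end{bmatrix}.$$

These matrices are positive definite. With the passive friction $\tau_f=-M\dot q$, equations (1)–(3) give

$$\dot s=-(M_n^{-1}+M^{-1}K)s+(M_n^{-1}-M^{-1})\tau_h=\begin{bmatrix}-11&12\\37&-36\end{bmatrix}s+\begin{bmatrix}4&-2\\-2&-16\end{bmatrix}\tau_h.$$

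The first matrix fixes $w=(1,1)^T$, and the second is invertible. Start from rest, and choose $\tau_h$ so that the input term equals $(1-t)w$ on $[0,1]$ and vanishes afterwards. Then $s=tw$ on $[0,1]$, and $s=\exp(t-1)w$ for $t\ge1$.

If $v$ were in $\mathcal L_2$, then $\dot e\in\mathcal L_2$ and $e=O(\sqrt t)$. But then $\dot e=s-e$ would grow exponentially, a contradiction. Thus (8) fails for a bounded input of finite duration.

### B. Gain-dependent Contact Forces

Let a single mass be clamped at $q=0$, and let $\tau_h=1$. The clamp does no work, so it is passive. As observed in [1, Sec. IV-B], equation (2) becomes

$$M_n\ddot e+(D_n+1)\dot e+K_Pe=1.$$

The error is nonzero and independent of $\epsilon$. Moreover, (5) gives $\tau_a-\tau_{ed}=-M/M_n$. Both high-gain conclusions fail, and the contact force is of order $1/\epsilon$. Passivity therefore cannot replace the bound on $\tau_d$ in Assumption 1.

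### C. Inputs That Are Not Frozen

Let a single mass be at rest with $\tau_h=0$. Let $\tau_d=0$ for $t<1$ and $\tau_d=1$ for $t\ge1$. Since $\tau_a$ is continuous, $\tau_a(1)=0$ for every $\epsilon$, while $\tau_{ed}(1)=-1$. Pointwise cancellation thus needs a condition such as Definition 1.

## VII. Conclusion

This paper rewrote the high-gain admittance loop of [1] as a first-order filter for the control input. Under Assumption 1, one estimate and a first-exit argument gave the performance limit. The same estimate, after subtracting a constant, gave the MS property wherever the inputs are frozen. The $\mathcal L_2$ theorem was obtained from one energy balance for gains that commute with the nominal model, and was shown to be false for general diagonal gains.
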